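# Identifiability and Falsifiability: A Square-Root Limit for Bayesian Prior Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Cademartori (2023) measures the identifiability and falsifiability of a Bayesian model by two mutual informations, and proposes dependent priors as a way to offset a complex likelihood. We determine how much they can offset. Start from a model with $d$ independent, identically distributed groups, and allow any joint prior with the same group marginals. We track the identifiability information lost and the magnitude of the falsifiability information, which is proportional to $d$ under the independent prior. Suppose that a group's log likelihood ratio against its prior predictive has finite variance and is not a function of the parameter alone. We prove that the two quantities then sum to at least a constant multiple of $\sqrt d$ for large $d$, whatever the prior. Under an additional discretization condition, we construct priors attaining this bound and find the entire optimal trade-off curve up to $o(\sqrt d)$. For normal linear regression with known variance we give a nonasymptotic version, with logarithmic error when the nonzero signal-to-noise eigenvalues are bounded below. In that model, log-concave priors with no larger second moments can at best halve the sum.

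## 1 Introduction

A model with many parameters can be difficult both to estimate and to check. Cademartori (2023) quantifies these difficulties by the identifiability mutual information (IMI) and the falsifiability mutual information (FMI). That paper's practical recommendation is to accompany a richer likelihood with dependence in the prior, and it stresses that such dependence need not add marginal information about any one parameter. A two-group example shows that dependence can help, but the size of the possible benefit is left open. This raises two questions.

**(Question 1) How much can a joint prior repair?** If every parameter keeps its marginal prior, must the combined cost in identifiability and falsifiability remain proportional to the number of parameters?

**(Question 2) What trade-off survives the best choice of prior?** In particular, can a prior retain the IMI of the independent prior while bringing the FMI close to zero?

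For models with $d$ i.i.d. groups satisfying a moment condition and a discretization condition, Theorem 1 answers both. The cost can be reduced from order $d$ to order $\sqrt d$, and no further. On that scale the two goals conflict, along an explicit curve that depends on the model through a single number.

### 1.1 Prior Expansion

Fix a likelihood $f(y\mid\theta)$ and a base prior $\Pi_{\rm base}$.

**Definition 1 (Prior Expansion).** A prior expansion is a joint prior on $(\Theta,\Lambda)$ under which $\Theta\mid\Lambda=\lambda_0$ has law $\Pi_{\rm base}$ for some $\lambda_0$, and $\Lambda$ does not enter the likelihood. It *preserves marginals of order $r$* if every set of at most $r$ components of $\Theta$ has the same law as under $\Pi_{\rm base}$.

Some restriction of this kind is needed. In a normal location model, a prior with many narrow, widely separated modes makes the IMI as large as we like and the FMI as near zero as we like. Fixing the marginals isolates the effect of dependence.

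### 1.2 Identifiability and Falsifiability

Let $Y$ and $Y^{\rm rep}$ be independent draws from $f(\cdot\mid\Theta)$. For a prior expansion, the IMI and FMI reduce to
$$I^{id}=I(Y;\Theta),\qquad I^{fa}=-I(Y^{\rm rep};\Theta\mid Y).$$
Both depend only on the marginal prior $\Pi$ of $\Theta$, and larger values are better. We work with the two *deficits*
$$\delta=I^{id}_{\rm base}-I^{id},\qquad \varepsilon=-I^{fa}=I(Y,Y^{\rm rep};\Theta)-I(Y;\Theta).$$
Both are nonnegative for the priors covered by our theorems. The base model has $\delta=0$, and we write $\varepsilon_{\rm base}$ for its second deficit.

### 1.3 Related Work

The trade-off theorem stated by Cademartori (2023) assumes a sufficiently large expansion ratio. That ratio is zero for prior expansions, so the theorem does not address our questions, and we do not use it. Our closest technical antecedents are in information theory.

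1. Good error-correcting codes behave like independent inputs below a signal-to-noise threshold and become decodable above it (Peleg et al., 2007; Merhav et al., 2010). This suggests that both deficits can be $o(d)$. The closest finite-dimensional result we know is that of Dytso et al. (2018), who obtain the scale $d^{-1/2}$ for the width of this transition in Gaussian noise. We obtain a sharp curve for the two deficits, for general likelihoods and with exactly prescribed marginals.
2. Our scale parameter is a form of the channel dispersion (Strassen, 1962; Polyanskiy et al., 2010). Second-order results also exist for the output laws of good codes (Polyanskiy and Verdú, 2014) and for the equivocation of hashed sources (Hayashi and Tan, 2017). These involve a code or hash of given size. An arbitrary prior has no such size, and the main step of our lower bound is to construct a substitute for it.
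3. That step uses reverse hypercontractivity (Borell, 1982; Mossel et al., 2013). We take from Liu et al. (2020) the idea of smoothing a test function and dominating the smoothing operator by one that is free of the parameter. Here the smoothing is supplied by the replicated dataset, for which we prove a two-sample inequality (Lemma 2).
4. Our construction combines random coding and soft covering (Han and Verdú, 1993; Hayashi, 2006) with the use of small supports to match linear constraints exactly (Koller and Megiddo, 1994).

### 1.4 Outline of Paper

Section 2 exhibits the phenomenon in an exactly solvable example. Section 3 states the main result, Section 4 treats regression and binary data, and Section 5 concludes. Full proofs are in the appendices.

### 1.5 Notation

Logarithms are natural, $D$ is the KL divergence, and $x_\pm=\max(\pm x,0)$. The variable $Z$ is standard normal. Parameter and sample spaces are standard Borel, and likelihoods are densities with respect to fixed $\sigma$-finite measures. We write $f(y)$ for the prior predictive density under $\Pi$, and $q(y)$ for that under $\Pi_{\rm base}$.

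## 2 A Toy Missing-Data Example

Let $\Theta_1,\dots,\Theta_{100}$ be independent and uniform on the integers modulo $101$. Each is observed exactly with probability $1/2$ and is otherwise missing, independently across coordinates and datasets. Let $N\sim\mathrm{binomial}(100,1/2)$ count the coordinates seen in $Y$, and let $N_2\sim\mathrm{binomial}(100,3/4)$ count those seen in $Y$ or $Y^{\rm rep}$. In units of $\log 101$, the base model has $I^{id}=50$ and $\varepsilon=25$.

Now let $\Theta_j$ be the value at $j$ of a uniformly random polynomial of degree less than $k$. Any $k$ coordinates are still independent and uniform, but they determine all the others. Seeing $N$ coordinates therefore yields $\min(N,k)$ units of information, and
$$\delta=\mathbb E(N-k)_+,\qquad \varepsilon=\mathbb E(k-N)_+-\mathbb E(k-N_2)_+.$$
At $k=50$ both deficits are below $2$. For $k$ near $50$ the last term is negligible, so $\delta+\varepsilon\approx\mathbb E|N-k|$.

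This prior places a ceiling $k$ on what can be learned. When the data could have supplied more than $k$, identifiability is lost. When they supply less, the replicate has something left to reveal. Because $N$ fluctuates, no ceiling avoids both losses. We will show that, to the accuracy needed, *every* prior has such a ceiling.

## 3 The Trade-Off Under an Optimal Prior

**Informal Theorem 1.** *Under conditions (A1) and (A2) below, the best achievable deficits are the expected overshoot and undershoot of a normal variable relative to a freely chosen ceiling. The standard deviation of this variable is proportional to $\sqrt d$.*

### 3.1 Information-Theoretic Background

Define two log likelihood ratios,
$$i=\log\frac{f(Y\mid\Theta)}{q(Y)},\qquad J=\log\frac{f(Y\mid\Theta)}{f(Y)}.$$
Then $\mathbb EJ=I^{id}$ and
$$\mathbb Ei=I^{id}+D(f\,\|\,q).\tag{1}$$
We use two further facts. First, since $x_+\le e^{x-1}$,
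$$\mathbb Ee^X\le1\quad\Longrightarrow\quad\mathbb EX_+\le 1/e.\tag{2}$$
Second, nonnegativity of the KL divergence gives the variational bound of Barber and Agakov (2003). If $g\ge0$ and $\int g(\theta;y,y')\,\Pi(d\theta)=1$ for all $y,y'$, then
$$\mathbb E\log g(\Theta;Y,Y^{\rm rep})\le I(Y,Y^{\rm rep};\Theta).\tag{3}$$

### 3.2 Definitions of Quantities for Theorem 1

#### 3.2.1 Grouped Models

The base model has $d$ groups, with
$$\Pi_{\rm base}=\Pi_1^{\otimes d},\qquad f(y\mid\theta)=\prod_{j=1}^d f_1(y_j\mid\theta_j).$$
The group model $(\Pi_1,f_1)$ does not depend on $d$. Each $\Theta_j$ and $Y_j$ may be a vector, and the components in Definition 1 are the $\Theta_j$. Note that $\varepsilon_{\rm base}=d\,I(Y_1^{\rm rep};\Theta_1\mid Y_1)$.

Let $q_1$ be the prior predictive density of one group, and put
$$\iota=\log\frac{f_1(Y_1\mid\Theta_1)}{q_1(Y_1)},\qquad v(\theta_1)=\operatorname{Var}(\iota\mid\Theta_1=\theta_1).$$
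We use the following conditions.

**(A1)** $\mathbb E\iota^2<\infty$ and $\mathbb Ev(\Theta_1)>0$.

**(A2)** There are finite partitions $\mathcal C_d$ of the space of $\Theta_1$ such that, with $[\Theta_1]_d$ the cell containing $\Theta_1$,
$$\log|\mathcal C_d|+d\,I(Y_1;\Theta_1\mid[\Theta_1]_d)=o(\sqrt d).$$

Condition (A2) holds whenever the information lost by rounding $\Theta_1$ to $K$ values can be made to decay as a power of $K$.

#### 3.2.2 Dispersion

**Definition 2 (Dispersion of Order $r$).** For $r\ge2$, let $\sigma_r=\sqrt{\mathbb Ev(\Theta_1)}$. For $r=1$, let
$$\sigma_1=\inf_U\mathbb E\sqrt{\mathbb E[v(\Theta_1)\mid U]}.$$
The infimum is over finite-valued $U$ that are independent of $Y_1$, both marginally and conditionally on $\Theta_1$.

By Jensen's inequality, (A1) gives $0<\mathbb E\sqrt{v(\Theta_1)}\le\sigma_1\le\sigma_2$. If a group's prior predictive distribution determines its prior, as for a normal mean, then every admissible $U$ is independent of $\Theta_1$ and $\sigma_1=\sigma_2$.

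#### 3.2.3 Trade-Off Curve

For $\sigma\ge0$, put $G_\sigma(t)=\mathbb E|t+\sigma Z|$. This function is jointly convex and 1-Lipschitz in each of $t$ and $\sigma$, and it is nondecreasing in $\sigma$. The curve
$$t\longmapsto(\delta,\varepsilon)=\big(\mathbb E(t+\sigma Z)_+,\ \mathbb E(t+\sigma Z)_-\big)$$
has equation $\delta+\varepsilon=G_\sigma(\delta-\varepsilon)$. It approaches both axes without meeting either, and its smallest value of $\delta+\varepsilon$ is $\sigma\sqrt{2/\pi}$.

### 3.3 Main Result

**Theorem 1 (Optimal Trade-off).** *Consider a grouped model satisfying (A1). Fix $r\ge1$ and put $\sigma=\sigma_r\sqrt d$.*

*(i) Every prior expansion preserving marginals of order $r$ satisfies*
$$\delta+\varepsilon\ \ge\ G_\sigma(\delta-\varepsilon)-o(\sqrt d).$$

*(ii) If (A2) also holds, then for every real $t$ there is such an expansion with*
$$\delta\le\mathbb E(t+\sigma Z)_++o(\sqrt d),\qquad \varepsilon\le\mathbb E(t+\sigma Z)_-+o(\sqrt d).$$

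*The remainders are uniform in the expansion and in $t$. In particular, under (A1) and (A2),*
$$\inf(\delta+\varepsilon)=\Big(\sigma_r\sqrt{2/\pi}+o(1)\Big)\sqrt d .$$

*Proof.* Appendices A and B prove (i), and Appendix C proves (ii). We describe the ideas here.

For (i), form many hybrid datasets by taking each group at random from $Y$ or $Y^{\rm rep}$, and average their posteriors. Reverse hypercontractivity shows that this average does nearly as well as an unusually informative single dataset. This yields a ceiling $m(\Theta)$ that $J$ rarely exceeds by much, and whose mean is at most about $I(Y,Y^{\rm rep};\Theta)$. Since $J$ also rarely exceeds $i$ by much, $\delta+\varepsilon$ is at least about $\mathbb E|i-m(\Theta)|$. Given $\Theta$, the variable $i$ is a sum of independent terms, so a normal approximation applies.

For (ii), we discretize the prior and discard cells at random, reweighting the survivors to create the desired ceiling. A small mixture of these thinned priors restores the marginals exactly. ∎

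*Remarks.*

1. If $\delta=O(\sqrt d)$, then (i) keeps $\varepsilon/\sqrt d$ bounded away from zero, and conversely. If either deficit is $o(\sqrt d)$, the other divided by $\sqrt d$ must diverge.
2. The curve is the same for every fixed $r\ge2$. Once pairwise independence is required, independence of any larger fixed order costs nothing on this scale.

#### 3.3.1 Implications for Priors

In terms of the IMI and FMI, the remedy proposed by Cademartori (2023) can be very effective. Under (A1) and (A2), dependence alone can remove all but a fraction $O(d^{-1/2})$ of the falsifiability deficit, while giving up the same order of fraction of the IMI.

The lower bound also applies when the likelihood has first been enlarged with new group-level parameters. We take the enlarged model with its independent prior as the base. Computing the new IMI for only the original parameters can only increase $\delta$, and $\delta+\varepsilon-G_\sigma(\delta-\varepsilon)$ is nondecreasing in $\delta$.

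## 4 Example Computations

### 4.1 Example 1: Linear Regression

#### 4.1.1 Models

Take the regression model of Cademartori (2023), with any nonzero $n\times k$ design:
$$Y\mid\Theta\sim\mathrm{normal}(\mathbb X\Theta,\mathbb I_n),\qquad\Pi_{\rm base}=\mathrm{normal}(0,\tau^{-1}\mathbb I_k).$$
Let $s_j$ be the nonzero eigenvalues of $\tau^{-1}\mathbb X\mathbb X^T$. Then
$$I^{id}_{\rm base}=\frac12\sum_j\log(1+s_j),\qquad\varepsilon_{\rm base}=\frac12\sum_j\log\frac{1+2s_j}{1+s_j}.$$
Define
$$V=\frac12\sum_j\Big(1-\frac1{(1+s_j)^2}\Big),\qquad\kappa=\max\Big(1,\frac2{\min_js_j^2}\Big),\qquad M=\Big\lceil k+\sum_js_j\Big\rceil.$$

#### 4.1.2 Effect on Identifiability/Falsifiability

Here the errors are explicit, and the lower bound needs only a constraint on second moments.

**Theorem 2 (Regression).** *(i) Every prior with $\mathbb E\Theta\Theta^T\preceq\tau^{-1}\mathbb I_k$ satisfies*
$$\delta+\varepsilon\ge G_{\sqrt V}(\delta-\varepsilon)-18\kappa.$$

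*(ii) For every $r\ge2$ and real $t$, some prior expansion preserving marginals of order $r$ satisfies*
$$\delta\le\mathbb E(t+\sqrt VZ)_++6,\qquad\varepsilon\le\mathbb E(t+\sqrt VZ)_-+3r\log(2M)+9.$$

The priors in (ii) satisfy the constraint in (i). Standard facts show that a familiar class of priors falls far short of them.

**Proposition 1.** *Every log-concave prior with $\mathbb E\Theta\Theta^T\preceq\tau^{-1}\mathbb I_k$ satisfies*
$$\delta+\varepsilon\ge\frac12\sum_j\log\frac{1+s_j}{1+s_j/2}\ge\frac{\varepsilon_{\rm base}}2.$$

*Proof.* Both results are proved in Appendix D. ∎

#### 4.1.3 Comparison with Theorem 1

An orthonormal design reduces to a grouped model with $d=k$ and $V=k\sigma_r^2$. For $\tau=1/4$ and $k=10^6$ we obtain the following values, in nats.

| Priors, with second moments at most those of the base | Least value of $\delta+\varepsilon$ |
|---|---|
| Base prior only | about 293,893 |
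| Log-concave priors | at least 255,412 |
| All priors | between 534 and 665 |

The upper bound in the last row is met by a prior whose coefficients are normal and pairwise independent.

### 4.2 Example 2: Binary Observations

#### 4.2.1 Models

Let $\Theta_j\sim\mathrm{uniform}(0,1)$ and $Y_j\mid\Theta_j\sim\mathrm{Bernoulli}(\Theta_j)$. Condition (A1) holds, with
$$v(\theta)=\theta(1-\theta)\log^2\frac{\theta}{1-\theta}.$$
Rounding to intervals of length $1/d$ loses $O(\log d/d)$ information, so (A2) holds too.

#### 4.2.2 Comparison with Theorem 1

The base deficit is $\varepsilon_{\rm base}\approx0.137d$, and $\sigma_2^2=(\pi^2-6)/18$, so $\sigma_2\approx0.464$. By symmetry, $|\Theta_1-1/2|$ is independent of $Y_1$, and it determines $v(\Theta_1)$. Taking $U$ to be successively finer discretizations of it gives $\sigma_1=\mathbb E\sqrt{v(\Theta_1)}\approx0.416$. Thus the distinction between $r=1$ and $r\ge2$ in Theorem 1 is needed.

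## 5 Conclusions

For the grouped models of Theorem 1, prior dependence can reduce the joint cost in identifiability and falsifiability to its square root, and the remaining trade-off cannot be removed. Its source is the sampling fluctuation in how informative a dataset turns out to be.

These results are limits on what any prior can do. Our optimal priors are obtained by an existence argument, and we do not propose them as descriptions of scientific knowledge. Proposition 1 shows that, in regression, no log-concave prior approaches them in high dimension. Finally, the results concern the IMI and FMI themselves, which average over the assumed model. They do not determine the power of any particular check.

## Appendix A: Ceilings for Arbitrary Priors

Throughout the appendices, put
$$\xi=i-\mathbb E[i\mid\Theta],\qquad S=\sqrt{\operatorname{Var}(i\mid\Theta)},\qquad\omega=\mathbb E\sup_{u\in\mathbb R}\Big|\mathbb E\big[|u+\xi|\,\big|\,\Theta\big]-G_S(u)\Big|.$$
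Let $F_\theta(y)=f(y\mid\theta)/f(y)$, with $F_\theta(y)=1$ where $f(y)\in\{0,\infty\}$. Then $\int F_\theta(y)\,\Pi(d\theta)=1$ for every $y$, and $J=\log F_\Theta(Y)$ almost surely.

**Lemma 1 (A Ceiling Forces a Trade-off).** *Suppose $i$ and $S$ are integrable and $\mathbb Ei\le I^{id}_{\rm base}<\infty$. Suppose an integrable $m=m(\Theta)$ satisfies*
$$\mathbb Em\le I(Y,Y^{\rm rep};\Theta)+c_1,\qquad\mathbb E(J-m)_+\le c_2,$$
*with $c_1\ge0$. Then*
$$\delta+\varepsilon\ge G_{\mathbb ES}(\delta-\varepsilon)-(2c_1+2c_2+2/e+\omega).$$

*Proof.* Put $\delta_0=\mathbb E(i-J)\le\delta$ and $\varepsilon_0=\mathbb E(m-J)\le\varepsilon+c_1$. Since $e^{J-i}=q(Y)/f(Y)$, (2) gives $\mathbb E(J-i)_+\le1/e$. Therefore
$$\mathbb E|i-m|\le\mathbb E|i-J|+\mathbb E|m-J|\le\delta_0+\varepsilon_0+2/e+2c_2.$$
On the other hand, conditioning on $\Theta$ and using the joint convexity of $G$,
$$\mathbb E|i-m|\ge\mathbb E\,G_S\big(\mathbb E[i\mid\Theta]-m\big)-\omega\ge G_{\mathbb ES}(\delta_0-\varepsilon_0)-\omega.$$
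The function $x+y-G_{\mathbb ES}(x-y)$ is nondecreasing and 2-Lipschitz in each argument. Replacing $(\delta_0,\varepsilon_0)$ by $(\delta,\varepsilon)$ thus costs at most $2c_1$. ∎

**Lemma 2 (Two-Sample Reverse Hypercontractivity).** *Let $Y,Y'$ be independent with law $P=P_1\otimes\cdots\otimes P_d$. Let $\ell\ge1$, $\beta=e^{-\ell}$ and $p=1/(40\ell)$. Let $T_j$ act on the $j$th argument of a function by*
$$(T_jg)(y_j,y_j')=\tfrac12g(y_j)+\tfrac12g(y_j')+\beta\int g\,dP_j.$$
*Then every bounded measurable $g\ge0$ satisfies*
$$\mathbb E\log(T_1\cdots T_dg)(Y,Y')\ge\frac1p\log\int g^p\,dP-2d\beta.$$

*Proof.* By monotone convergence we may assume that $g$ is bounded away from zero.

First take $d=1$, and scale so that $\int g\,dP=1$. Let $W=g(Y)+\beta$ and $X=\log W-\mathbb E\log W$. Define $W',X'$ likewise from $Y'$. We have $\log W\ge-\ell$ and $\mathbb E\log W\le\log2$. Hence
$$X\ge-2\ell,\qquad\mathbb Ee^X\le2e^\ell.$$

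Put $\phi(x)=(e^{px}-1-px)/p$. For $|x|\le4\ell$,
$$\phi(x)\le px^2\le\tfrac1{10}\min(x^2,|x|)\le\log\cosh(x/2).$$
The last inequality follows from $\log\cosh u\ge u^2/2-u^4/12$ when $|x|\le1$, and then from convexity when $|x|\ge1$. For $x>4\ell$,
$$\phi(x)\le\tfrac p2x^2e^{px}\le e^{x/2}\le e^{x-2\ell}.$$
Since $\mathbb EX=\mathbb EX'=0$, these bounds and Jensen's inequality give
$$\frac1p\log\mathbb Ee^{pX}\le\mathbb E\phi(X)\le\mathbb E\log\cosh\frac X2+2\beta\le\mathbb E\log\cosh\frac{X-X'}2+2\beta.$$
Now add $\mathbb E\log W$ to both sides, and use
$$T_1g=\frac{W+W'}2=\sqrt{WW'}\cosh\frac{X-X'}2.$$
We obtain $p^{-1}\log\mathbb EW^p\le\mathbb E\log T_1g+2\beta$. As $W\ge g(Y)$, this proves the case $d=1$.

For the induction step, let $h(y_d)=T_1\cdots T_{d-1}g(\cdot,y_d)$, evaluated at the first $d-1$ pairs. Apply the case $d=1$ conditionally on those pairs. The functional $\psi\mapsto p^{-1}\log\int e^{p\psi}dP_d$ is convex, so
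$$\mathbb E\log T_dh\ge\mathbb E\,\frac1p\log\int e^{p\log h}\,dP_d-2\beta\ge\frac1p\log\int e^{p\,\mathbb E\log h(y_d)}\,P_d(dy_d)-2\beta.$$
The induction hypothesis, applied to $\mathbb E\log h(y_d)$ for each $y_d$, completes the proof. ∎

**Lemma 3 (Every Prior Has a Ceiling).** *In a grouped model satisfying (A1), let $\Pi$ have all its group marginals equal to $\Pi_1$. For each $L\ge1$, the hypotheses of Lemma 1 hold with*
$$c_1=2,\qquad c_2=15(L+\log d)+d\,\mathbb E(\iota-L)_+.$$

*Proof.* We have $i=\sum_j\iota_j$, where $\iota_j=\log[f_1(Y_j\mid\Theta_j)/q_1(Y_j)]$ has the same law as $\iota$. Thus $i$ and $S$ are integrable and $\mathbb Ei=I^{id}_{\rm base}$. By (1), $I(Y,Y^{\rm rep};\Theta)\le2I^{id}<\infty$.

Consider the Markov operators
$$(K_jg)(y_j,y_j')=\frac d{d+1}\Big[\tfrac12g(y_j)+\tfrac12g(y_j')+\frac1d\int g\,q_1\Big],\qquad K=K_1\cdots K_d.$$
They do not depend on $\theta$, so $\int KF_\theta\,\Pi(d\theta)=1$ and (3) applies to $KF_\theta$.

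Fix $\theta$. Let $P_j$ have density $f_1(\cdot\mid\theta_j)$, and put
$$w_j=\min\Big(1,\frac{e^Lq_1}{f_1(\cdot\mid\theta_j)}\Big),\qquad w=\prod_jw_j,$$
with $w_j=1$ where the denominator vanishes. Then $w_j\le1$ and $q_1\ge e^{-L}w_jf_1(\cdot\mid\theta_j)$. Taking $\ell=L+\log d$ in Lemma 2, we therefore have $K_jg\ge\frac d{d+1}T_j(w_jg)$ for $g\ge0$. It follows that
$$KF_\theta\ge e^{-1}T_1\cdots T_d(wF_\theta).$$

Define $m(\theta)=p^{-1}\log\int(wF_\theta)^p\,dP$. Apply Lemma 2 to $\min(wF_\theta,R)$ and let $R\to\infty$. Since $2d\beta=2e^{-L}<1$,
$$\mathbb E[\log KF_\Theta\mid\Theta]\ge m(\Theta)-2.$$
Together with (3), this gives $c_1=2$. Also $m\ge\mathbb E[\log(wF_\Theta)\mid\Theta]$, so $m$ is integrable.

Finally,
$$J-m=\big(\log(wF_\Theta)-m\big)+\sum_j(\iota_j-L)_+.$$
By the definition of $m$ and (2), the first term has expected positive part at most $1/(ep)\le15\ell$. ∎

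## Appendix B: Proof of Theorem 1(i)

We bound the terms in Lemma 1, uniformly over priors preserving marginals of order $r$. Fix $\eta>0$.

**Ceiling error.** Take $L=\eta\sqrt d$ in Lemma 3. By (A1),
$$d\,\mathbb E(\iota-L)_+\le\frac dL\,\mathbb E[\iota^2;\iota>L]=o(\sqrt d).$$
Since $\eta$ is arbitrary, we may take $c_2=o(\sqrt d)$.

**Normal approximation.** Given $\Theta$, the variable $\xi$ is a sum of independent centered variables $\xi_j$ with variances $v(\Theta_j)$. The function $h(x)=\sqrt{(u+x)^2+\eta^2d}$ exceeds $|u+x|$ by at most $\eta\sqrt d$. It satisfies $|h''|\le1/(\eta\sqrt d)$ and $|h'''|\le1/(\eta^2d)$. Its second-order Taylor remainder at increment $x$ is therefore at most
$$R(x)=\min\Big(\frac{x^2}{\eta\sqrt d},\frac{|x|^3}{\eta^2d}\Big).$$
Replace the $\xi_j$ one at a time by normal variables with the same conditional variances, as in Lindeberg's method, and average over $\Theta$. This gives
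$$\omega\le\eta\sqrt d+d\,\mathbb E\Big[R(\xi_1)+R\big(\sqrt{v(\Theta_1)}\,Z\big)\Big].$$
The expectation involves only the group model, and is $o(d^{-1/2})$ by dominated convergence. Hence $\omega=o(\sqrt d)$.

**Large deficits.** If $\delta>d^{3/4}$, the theorem is immediate, because
$$G_\sigma(\delta-\varepsilon)\le\sqrt{(\delta+\varepsilon)^2+\sigma^2}\le\delta+\varepsilon+\frac{\sigma^2}{2\delta}.$$

Write $\bar v=d^{-1}\sum_jv(\Theta_j)=S^2/d$. It remains to show that $\liminf\mathbb E\sqrt{\bar v}\ge\sigma_r$ along every sequence of priors with $\delta\le d^{3/4}$.

**The case $r\ge2$.** The variables $v(\Theta_j)$ are pairwise independent. Truncating them at any level $c$ gives
$$\mathbb E|\bar v-\sigma_r^2|\le c/\sqrt d+2\,\mathbb E(v(\Theta_1)-c)_+.$$
Thus $\bar v\to\sigma_r^2$ in $L^1$, which suffices.

**The case $r=1$.** Pass to a subsequence attaining the lower limit. Fix an integer $H\ge1$ and put $U=\min(\lfloor H\sqrt{\bar v}\rfloor,H^2)$. On $\{U<H^2\}$ we have $\sqrt{\mathbb E[\bar v\mid U]}\le\sqrt{\bar v}+1/H$. The remaining event has probability at most $\sigma_2^2/H^2$. By the Cauchy–Schwarz inequality,
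$$\mathbb E\sqrt{\mathbb E[\bar v\mid U]}\le\mathbb E\sqrt{\bar v}+(1+\sigma_2^2)/H.\tag{4}$$

Let $(\Theta_*,Y_*)$ be a group chosen uniformly and independently at random. It has the law of the base group model. Moreover $U$ and $Y_*$ are independent given $\Theta_*$, and $\mathbb E[\bar v\mid U]=\mathbb E[v(\Theta_*)\mid U]$.

The KL divergence is convex, and is superadditive relative to the product density $q$. Since (1) gives $D(f\,\|\,q)=\delta$,
$$I(U;Y_*)\le\frac1d\,\mathbb E\,D\big(f(\cdot\mid U)\,\|\,q\big)=\frac{I(U;Y)+\delta}d\le\frac{\log(H^2+1)+\delta}d\longrightarrow0.$$

Along a further subsequence, the finitely many functions $\mathbb P(U=u\mid\Theta_*=\cdot)$ converge weak-$*$ in $L^\infty(\Pi_1)$. Their limits define a variable $U_\infty$ generated from $\Theta_1$. The quantities $\mathbb P(U=u)$, $\mathbb E[v(\Theta_*);U=u]$ and $\mathbb E[g(Y_*);U=u]$, for bounded $g$, converge to their counterparts for $U_\infty$. By Pinsker's inequality, $U_\infty$ is independent of $Y_1$, so it is admissible in Definition 2.

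The left side of (4) equals $\sum_u\sqrt{\mathbb P(U=u)\,\mathbb E[v(\Theta_*);U=u]}$, and so has a limit of at least $\sigma_1$. Letting $H\to\infty$ finishes the proof. ∎

## Appendix C: Proof of Theorem 1(ii)

**Lemma 4 (Thinning).** *Let $\Pi_0$ be a prior with prior predictive density $q$ and with $I(Y;\Theta)=I^{id}_{\rm base}<\infty$. Let $X$ be a finite-valued variable, independent of $Y$ given $\Theta$, and put $\gamma=I(Y;\Theta\mid X)$. Let $m,\phi_1,\dots,\phi_N$ be real functions of $X$.*

*Then there is a distribution $\nu'$ on the support of $X$ that preserves each $\mathbb E\phi_l(X)$ and has the following property. Some prior expansion, whose marginal prior is a mixture of $\Pi_{\rm base}$ and $\Pi'=\sum_x\nu'(x)\Pi_0(\cdot\mid x)$, satisfies*
$$\delta\le\mathbb E(i-m)_++2,\qquad\varepsilon\le\mathbb E(m-i)_++2\gamma+\log(N+6)+3.$$
*Here $\gamma$ and the expectations are computed under $\Pi_0$.*

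*Proof.* Let $\nu$ be the law of $X$, and let $f_x$ be the density of $Y$ given $X=x$. Put $\hat\imath=\log[f_X(Y)/q(Y)]$. We have $\mathbb E(i-\hat\imath)=\gamma$, so (2) gives
$$\mathbb E(\hat\imath-i)_+\le1/e,\qquad\mathbb E(i-\hat\imath)_+\le\gamma+1/e.\tag{5}$$

*Step 1: random weights.* Put $a(x)=\nu(x)+e^{-m(x)}$. Independently for each $x$, let $w(x)=a(x)$ with probability $\nu(x)/a(x)$, and let $w(x)=0$ otherwise. Then $\mathbb Ew=\nu$. With $f_w=\sum_xw(x)f_x$, define the finite quantities
$$\mathcal D(w)=\int f_w\log\frac{f_w}q,\qquad\mathcal H(w)=\sum_xw(x)\int f_x\log\frac{f_w}{w(x)f_x}.$$
Conditionally on $w(x)>0$, the mean of $f_w$ is $q+e^{-m(x)}f_x$. Apply Jensen's inequality to each term of $\mathcal D(w)=\sum_xw(x)\int f_x\log(f_w/q)$ and of $\mathcal H(w)$. Using $a\ge e^{-m}$ and (5), we get
$$\mathbb E\mathcal D(w)\le\mathbb E\log(1+e^{\hat\imath-m})\le\mathbb E(i-m)_++\log2+1/e,$$
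$$\mathbb E\mathcal H(w)\le\mathbb E\log(1+e^{m-\hat\imath})\le\mathbb E(m-i)_++\gamma+\log2+1/e.$$

*Step 2: exact constraints.* Associate to $w$ a vector in $\mathbb R^{N+5}$. Its entries are $\mathcal D(w)$, $\mathcal H(w)$, and the $w$-weighted sums of the functions
$$1,\quad\mathbb E[i\mid X=x],\quad I(Y;\Theta\mid X=x),\quad\phi_1(x),\dots,\phi_N(x).$$
By Carathéodory's theorem, the mean of this vector is a convex combination of its values at no more than $N+6$ realizations $w_l$, with weights $\alpha_l$.

Let $\nu'=\sum_l\alpha_lw_l$. This is a probability distribution preserving each $\mathbb E\phi_l$. Under the resulting model we still have $\mathbb Ei=I^{id}_{\rm base}$ and $I(Y;\Theta\mid X)=\gamma$. By (1) and the convexity of $\mathcal D$, the prior $\Pi'$ has identifiability deficit
$$\delta'=\mathcal D(\nu')\le\mathbb E\mathcal D(w).$$

For the other deficit, generate $X$ by first choosing a label $l$ with probability $\alpha_l\sum_xw_l(x)$, and then drawing from $w_l$ normalized. The discrete entropy of $X$ given $Y$ and the label is $\sum_l\alpha_l\mathcal H(w_l)=\mathbb E\mathcal H(w)$. The label has entropy at most $\log(N+6)$. By the chain rule,
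$$\varepsilon'\le H(X\mid Y)+I(Y^{\rm rep};\Theta\mid X,Y)\le\mathbb E\mathcal H(w)+\log(N+6)+\gamma.$$
The last step uses $I(Y^{\rm rep};\Theta\mid X,Y)\le I(Y^{\rm rep};\Theta\mid X)$, which holds because the datasets are independent given $\Theta$.

*Step 3: embedding the base model.* Put $\chi=1/(2+\varepsilon_{\rm base})$. Give $\Lambda$ a beta prior with mean $1-\chi$, and let
$$\Theta\mid\Lambda\sim(1-\Lambda)\Pi_{\rm base}+\Lambda\Pi'.$$
This is a prior expansion with $\lambda_0=0$. Mutual information is concave in the prior, so $\delta\le\delta'$. Conditioning on the mixture component gives $\varepsilon\le\log2+\chi\varepsilon_{\rm base}+\varepsilon'$. Since $2\log2+1+1/e<3$, the bounds follow. ∎

*Proof of Theorem 1(ii).* Fix $\eta>0$. If $r\ge2$, let $U$ be constant. If $r=1$, choose $U$ within $\eta$ of the infimum in Definition 2. Put
$$\rho_u=\sqrt{\mathbb E[v(\Theta_1)\mid U=u]},\qquad\rho=\mathbb E\rho_U\in[\sigma_r,\sigma_r+\eta].$$

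Define $\Pi_0$ by drawing $U$, and then drawing the $\Theta_j$ independently from the law of $\Theta_1$ given $U$. Because $U$ is independent of $Y_1$, the prior predictive density is $q$. The marginals of order $r$ are those of the base model. By (1), so is the IMI.

Choose a finite partition, not depending on $d$, on which $\mathbb E[\iota\mid\Theta_1]$ is within $\eta$ in $L^2$ of a piecewise constant function. Take its common refinement with $\mathcal C_d$. Let $X$ consist of $U$ and the cells of all the $\Theta_j$. The groups are independent given $X$, so the chain rule and (A2) give
$$\gamma\le d\,I(Y_1;\Theta_1\mid[\Theta_1]_d)=o(\sqrt d).$$

Set $m=\mathbb E[i\mid X]-t\rho_U/\rho$. Then
$$i-m=\xi+\zeta+t\rho_U/\rho,\qquad\zeta=\mathbb E[i\mid\Theta]-\mathbb E[i\mid X].$$
Given $X$, the variable $\zeta$ is a sum of independent centered terms, so $\mathbb E\zeta^2\le\eta^2d$. Given $U=u$, the variable $\xi$ is a sum of $d$ i.i.d. centered terms of variance $\rho_u^2$. The central limit theorem holds in the 1-Wasserstein distance because the variances are finite. Hence, uniformly in $t$,
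$$\mathbb E(i-m)_\pm\le\sum_u\mathbb P(U=u)\frac{\rho_u}\rho\,\mathbb E(t+\rho\sqrt dZ)_\pm+\eta\sqrt d+o(\sqrt d)\le\mathbb E(t+\sigma Z)_\pm+2\eta\sqrt d+o(\sqrt d).$$

Apply Lemma 4, taking the $\phi_l$ to be the indicators of all events that specify $U$ and the cells of $r$ groups. Then $\log N=O(\log d+\log|\mathcal C_d|)=o(\sqrt d)$. Given $X$, the $\Theta_j$ are independent, and the law of each depends only on $U$ and its own cell. So $\Pi'$ has exactly the same marginals of order $r$ as $\Pi_0$. Letting $\eta\to0$ sufficiently slowly with $d$ completes the proof. ∎

## Appendix D: Proofs for Linear Regression

We use the following published results. In the first two, $W$ and $W'$ are independent standard normal vectors.

- **Reverse hypercontractivity** (Borell, 1982). For $g\ge0$,
$$\mathbb E\log\mathbb E\big[g\big((W+W')/\sqrt2\big)\,\big|\,W\big]\ge2\log\mathbb E\sqrt{g(W)}.$$
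- **Poincaré and transport inequalities** (Brascamp and Lieb, 1976; Talagrand, 1996). A 1-Lipschitz function of $W$ has variance at most $1$. A vector whose law has KL divergence $\Delta$ from that of $W$ can be coupled to $W$ with mean squared distance at most $2\Delta$.
- **Stein's bound** (see Nourdin and Peccati, 2009). Suppose $\mathbb E[\xi\psi(\xi)]=\mathbb E[T\psi'(\xi)]$ for all $C^1$ functions $\psi$ with bounded derivative, and $\mathbb ET>0$. Then the 1-Wasserstein distance from $\xi$ to $\sqrt{\mathbb ET}\,Z$ is at most $\sqrt{\operatorname{Var}T/\mathbb ET}$.

Rotate $Y$ into the eigenbasis of $\mathbb X\mathbb X^T$ and discard the coordinates that are pure noise. Then $Y_j=\mu_j+W_j$, where $\mu$ is linear in $\Theta$ and $\mathbb E\mu_j^2\le s_j$. We have
$$i=\frac12\sum_j\Big[\log(1+s_j)+\frac{Y_j^2}{1+s_j}-W_j^2\Big].$$
Thus $\mathbb Ei\le I^{id}_{\rm base}$, and (1) gives
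$$\delta=D(f\,\|\,q)+\sum_j\frac{s_j-\mathbb E\mu_j^2}{2(1+s_j)}.\tag{6}$$

Put $a_j=\mu_j/(1+s_j)$ and $b_j=s_j/(1+s_j)$. Then
$$\xi=\sum_j\Big[a_jW_j-\frac{b_j}2(W_j^2-1)\Big],\qquad S^2=A+B,\qquad A=\sum_ja_j^2,\qquad B=\frac12\sum_jb_j^2.$$
Gaussian integration by parts shows that Stein's identity holds, conditionally on $\Theta$, with
$$T=\sum_j\big(a_j-\tfrac12b_jW_j\big)(a_j-b_jW_j).$$
Moreover,
$$\mathbb E[T\mid\Theta]=S^2,\qquad\operatorname{Var}(T\mid\Theta)=\sum_j\big(\tfrac94a_j^2b_j^2+\tfrac12b_j^4\big)\le\tfrac94S^2.\tag{7}$$
Hence $\omega\le3/2$.

### D.1 Proof of Theorem 2(i)

**The ceiling.** Apply (3) to
$$g(\theta;y,y')=\mathbb E\,F_\theta\Big(\frac{y+y'}2+\frac{W'}{\sqrt2}\Big).$$
Given $\Theta$, the average of the two datasets is $\mu$ plus normal noise of covariance $\mathbb I/2$. Borell's inequality therefore gives
$$\mathbb Em\le I(Y,Y^{\rm rep};\Theta),\qquad\text{where }m=2\log\mathbb E[e^{J/2}\mid\Theta]\ge0.$$
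By (2), $\mathbb E(J-m)_+\le2/e$. Since $6/e+3/2<4$, Lemma 1 yields
$$\delta+\varepsilon\ge G_{\mathbb ES}(\delta-\varepsilon)-4.\tag{8}$$

**Comparing $\mathbb ES$ with $\sqrt V$.** Let
$$Q(y)=\Big(\sum_j\frac{y_j^2}{(1+s_j)^2}\Big)^{1/2},\qquad C=\sum_j\frac1{(1+s_j)^2}.$$
The function $Q$ is 1-Lipschitz both in $y$ and in the coordinates $y_j/\sqrt{1+s_j}$, which are standard normal under $q$. The Poincaré and transport inequalities, with (6), give $\operatorname{sd}Q(Y)\le1+\sqrt{2\delta}$.

Given $\Theta$, the variable $Q(Y)$ has second moment $A+C$ and variance at most $1$. So $\sqrt{A+C}$ is within $1$ of $\mathbb E[Q(Y)\mid\Theta]$, and
$$\operatorname{sd}\sqrt{A+C}\le2+\sqrt{2\delta}.$$
Since $\max(1,C/B)\le\kappa$, the quantity $S=\sqrt{A+B}$ is a $\sqrt\kappa$-Lipschitz function of $\sqrt{A+C}$. Thus $\operatorname{Var}S\le\kappa(8+4\delta)$. Also, by (6),
$$0\le V-\mathbb ES^2=\sum_j\frac{s_j-\mathbb E\mu_j^2}{(1+s_j)^2}\le2\delta.$$
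Together these give $0\le V-(\mathbb ES)^2\le8\kappa(1+\delta)$, and hence
$$0\le\sqrt V-\mathbb ES\le8\kappa(1+\delta)/\sqrt V.\tag{9}$$

**Conclusion.** Put $t=\delta-\varepsilon$. We have $\delta+\varepsilon=|t|+2\min(\delta,\varepsilon)$ and $G_{\sqrt V}(t)\le|t|+\sqrt V$. The theorem is therefore immediate if $V\le1$ or $\min(\delta,\varepsilon)\ge\sqrt V/2$.

Otherwise $1+\delta\le|t|+\frac32\sqrt V$. Let $\varphi$ be the standard normal density and $z=t/\sqrt V$. For $0<\sigma\le\sqrt V$ we have $\partial_\sigma G_\sigma(t)=2\varphi(t/\sigma)\le2\varphi(z)$. By (9),
$$G_{\sqrt V}(t)-G_{\mathbb ES}(t)\le16\kappa\,\varphi(z)\big(|z|+\tfrac32\big)\le14\kappa.$$
Combining this with (8) proves the result. ∎

### D.2 Proof of Theorem 2(ii)

Take $\Pi_0=\Pi_{\rm base}$ and $\tilde\Theta=\sqrt\tau\,\Theta$. Partition the line into $2M^2$ intervals of length $1/M$ covering $[-M,M]$, together with two tails. Let $X$ record the cells of the coordinates of $\tilde\Theta$, and put $\hat\Theta=\mathbb E[\tilde\Theta\mid X]$.

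The coordinates of $\tilde\Theta-\hat\Theta$ are independent and centered, with variance at most
$$\frac1{4M^2}+\mathbb E[Z^2;|Z|>M]\le\frac4{M^2}.$$
The Gaussian maximum entropy bound, together with $M\ge2$, gives
$$\gamma\le\tfrac12\,\mathbb E\big\|\mathbb X(\Theta-\mathbb E[\Theta\mid X])\big\|^2\le\frac2{M^2}\sum_js_j\le1.$$

We can write $\mathbb E[i\mid\Theta]=c+\frac12\tilde\Theta^T\mathbb A\tilde\Theta$, where $c$ is a constant and $0\preceq\mathbb A\preceq\mathbb I$. Set $m=c+\frac12\hat\Theta^T\mathbb A\hat\Theta-t$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big|\mathbb E[i\mid\Theta]-m-t\big|\le\frac12\cdot\frac{2\sqrt k}M\cdot2\sqrt k\le2.$$

Under the base prior, $\mathbb ET=V$ and $\operatorname{Var}A=2\sum_js_j^2/(1+s_j)^4\le V/2$. So (7) gives $\operatorname{Var}T\le11V/4$. Stein's bound, now used unconditionally, places $\xi$ within Wasserstein distance $2$ of $\sqrt VZ$. Therefore
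$$\mathbb E(i-m)_\pm\le\mathbb E(t+\sqrt VZ)_\pm+4.$$

Apply Lemma 4 with the indicators specifying the cells of any $\min(r,k)$ coordinates. As in Appendix C, this preserves marginals of order $r$. There are $N\le(k(2M^2+2))^r\le(4M^3)^r$ indicators, so $N+6\le(2M)^{3r}$. The stated bounds follow. ∎

### D.3 Proof of Proposition 1

Let $\mathcal I(u)=I(\mu;\sqrt u\,\mu+W)$, and let $\Sigma_u$ be the posterior covariance of $\mu$ in this model. Then (Guo et al., 2005; Payaró and Palomar, 2009)
$$\mathcal I'(u)=\tfrac12\mathbb E\operatorname{tr}\Sigma_u,\qquad\mathcal I''(u)=-\tfrac12\mathbb E\operatorname{tr}\Sigma_u^2.$$
The law of $\mu$ is log-concave, so its posterior is $u$-strongly log-concave. This implies $\Sigma_u\preceq\mathbb I/u$ (Brascamp and Lieb, 1976). Hence $(u\mathcal I'(u))'\ge0$, so $\mathcal I$ is convex in $\log u$.

The average of the two datasets is sufficient, and therefore
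$$\varepsilon=\mathcal I(2)-\mathcal I(1)\ge\mathcal I(1)-\mathcal I(1/2).$$
Adding $\delta=I^{id}_{\rm base}-\mathcal I(1)$ gives $\delta+\varepsilon\ge I^{id}_{\rm base}-\mathcal I(1/2)$. The maximum entropy bound $\mathcal I(1/2)\le\frac12\sum_j\log(1+s_j/2)$ proves the first inequality. The second follows from
$$\Big(\frac{1+s}{1+s/2}\Big)^2\ge1+\frac{2s}{2+s}\ge\frac{1+2s}{1+s}.\qquad∎$$
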